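\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\LIM}{LIM}

\title{Limit copulas of the maximum process of a stationary sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $(X_n,n\in\mathbb{N})$ be a strictly stationary sequence with continuous marginal distribution, and let $M_n=\max(X_1,\dots,X_n)$. We determine all the possible limits of the copulas of $(M_{\lfloor nt_1\rfloor},\dots,M_{\lfloor nt_d\rfloor})$, assuming only that they converge for every choice of $t_1,\dots,t_d$. The limits are exactly the ordinal sums of copulas of stationary self-similar extremal processes. Each of them is attained by an observable of any given invertible ergodic transformation of a non-atomic standard probability space. The main step shows that the limit copulas control the marginals of the maximum process: if the bivariate copulas converge on the diagonal, then there is a unique associative copula $T$ such that $P(M_{n+m}\le x)=T(P(M_n\le x),P(M_m\le x))+o(1)$ uniformly in $x$ as $n+m\to\infty$. No mixing condition, tail condition or normalization is assumed. For exchangeable sequences, the blocks of the ordinal sum are described explicitly and are sharply bounded above by Archimax copulas.
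\end{abstract}

\section{Introduction}

Given a sequence $(X_n,n\in\mathbb{N})$ of random variables, its maximum process is
\[
M_n=\max(X_1,\dots,X_n).
\]
The copula of $(M_n,M_m)$ measures how much an unusually high maximum at time $n$ says about the maximum at a later time $m$, whatever the scale on which the data are recorded. Baz and Pellerey~\cite{BP} computed it in several cases. When the $X_n$ have a common continuous distribution and Archimedean copulas with generator $\phi$, they obtained the Archimax copula
\begin{equation}\label{eq:BP}
\min\left\{v,\ \phi^{-1}\left(\phi(u)+\left(1-\frac nm\right)\phi(v)\right)\right\},
\end{equation}
which reduces to a Marshall--Olkin copula under independence. They concluded by asking how limits of such copulas combine with limits of the marginals to give bivariate extreme value laws. Formula~\eqref{eq:BP} depends on the two times only through their ratio. This suggests the question studied here: which copulas can describe the maxima of a general stationary sequence at large proportional times?

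The known descriptions of limits of maxima start from a normalization. For independent and identically distributed variables, the limits of $(M_{\lfloor nt\rfloor}-\beta_n)/\alpha_n$ are the classical extremal processes~\cite{Lamperti64}. In the spirit of~\cite{Lamperti62}, O'Brien, Torfs and Vervaat~\cite{OTV} showed that the limits of affinely normalized maxima of stationary sequences, viewed as random sup measures, are the stationary self-similar extremal processes; see~\cite{OS,LS} for later developments. This is the result closest to ours. Monotone normalizations are treated in~\cite{Pancheva} for processes with independent max-increments. In these works the convergence of the normalized marginals is a hypothesis, and it is the source of self-similarity. Convergence of copulas involves no such hypothesis.

A second related subject is the distribution of a single maximum. A stationary sequence has a phantom distribution function $F$ if $P(M_n\le x)-F(x)^n\to0$ uniformly in $x$~\cite{OBrien}. This property is tied to the approximate factorization of $P(M_{n+m}\le x)$ into $P(M_n\le x)P(M_m\le x)$, and it holds for strongly mixing sequences with continuous marginals~\cite{Jakubowski,DJL}. Without factorization, limit laws for $M_n$ were obtained in~\cite{Berman} for exchangeable sequences, and in~\cite{HHN} under convergence assumptions on the diagonals of the copulas of $(X_1,\dots,X_n)$.

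We first prove that convergence of the copulas of $(M_n,M_{\lfloor rn\rfloor})$ for all $r>1$, even only on the diagonal, forces a factorization in which the product is replaced by an associative copula $T$ (Theorem~\ref{thm:assoc}). In fact we give a necessary and sufficient condition for such a factorization, and we read the Kendall function of $T$ from the copulas of maxima at nearby times. This is an asymptotic phenomenon: at finite times the copulas do not determine how the marginals evolve (Example~\ref{ex:finite}). A monotone normalization of the maxima is then obtained as a conclusion (Corollary~\ref{cor:g}). The question in~\cite{BP} is answered for stationary sequences at proportional times, when the marginal limit law is continuous (Corollary~\ref{cor:affine}).

We then classify the limit copulas. They are exactly the ordinal sums of copulas of stationary self-similar extremal processes (Theorem~\ref{thm:class}). Ordinal sums are easily produced by mixtures, so one might expect ergodicity to exclude them. It does not: every limit occurs over every invertible ergodic transformation of a non-atomic standard probability space (Theorem~\ref{thm:ergodic}). Finally, we identify the limits for exchangeable sequences and show that~\eqref{eq:BP} is the largest block with a given generator (Theorem~\ref{thm:exch}).

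In all that follows, stationary means strictly stationary, and the sequences have continuous marginal distributions.

\section{Preliminaries}

We refer to~\cite{Nelsen} for copulas and Sklar's theorem. For a distribution function $G$ and $u\in(0,1)$ we write $G^{-1}(u)=\inf\{x:G(x)\ge u\}$. For functions on $[0,1]$, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to Lebesgue measure. We need Archimedean copulas in dimension two, where convexity of the generator is enough.

\begin{definition}\cite{Nelsen}
Let $\psi:[0,\infty]\to[0,1]$ be continuous, convex on $[0,\infty)$, with $\psi(0)=1$ and $\psi(\infty)=0$, and let $\phi(u)=\min\{t:\psi(t)=u\}$. The copula $\psi(\phi(u)+\phi(v))$ is called Archimedean, with generator $\phi$ and inverse generator $\psi$.
\end{definition}

\begin{definition}\cite{MS}\label{def:ordinal}
Let $(a_j,b_j)$ be at most countably many disjoint subintervals of $[0,1]$, possibly none, and let $Z$ be the complement of their union in $[0,1]$. The ordinal sum of $d$-copulas $C_j$ over these intervals is the copula given by
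\[
C(\mathbf u)=a_j+(b_j-a_j)\,C_j\left(\frac{\min(u_1,b_j)-a_j}{b_j-a_j},\dots,\frac{\min(u_d,b_j)-a_j}{b_j-a_j}\right)
\]
if $\min_l u_l\in(a_j,b_j)$, and by $C(\mathbf u)=\min_l u_l$ if $\min_l u_l\in Z$. The $C_j$ are called its blocks.
\end{definition}

To sample from an ordinal sum, draw a uniform variable $V$. If $V\in Z$, set all coordinates equal to $V$. If $V\in(a_j,b_j)$, draw a vector from $C_j$ and rescale it to $[a_j,b_j]^d$.

\begin{remark}\label{rem:cubes}
If a copula satisfies $C(z,\dots,z)=z$ and $\min_lu_l\le z$, then $C(\mathbf u)$ does not change when each $u_l$ is replaced by $\min(u_l,z)$. Hence a copula with $C(z,\dots,z)=z$ for all $z\in Z$ is determined by its values on the cubes $[a_j,b_j]^d$.
\end{remark}

A bivariate copula $T$ is associative, as a binary operation on $[0,1]$, if and only if it is an ordinal sum of Archimedean copulas~\cite{Ling}. In that case we put $\Psi_j=a_j+(b_j-a_j)\psi_j$, so that
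\begin{equation}\label{eq:add}
T(\Psi_j(t),\Psi_j(t'))=\Psi_j(t+t').
\end{equation}
The Kendall function of $T$ is $K_T(u)=P(T(U,V)\le u)$, where $(U,V)$ has distribution function $T$. For an Archimedean copula it equals $u-\phi(u)/\phi'(u+)$~\cite[Theorem 4.3.4]{Nelsen}. By the sampling scheme above, an associative copula satisfies, for almost every $u$,
\begin{equation}\label{eq:kendall}
K_T(u)-u=\begin{cases}
-t\,\Psi_j'(t+) & \text{if } u=\Psi_j(t)\in(a_j,b_j),\\
0 & \text{if } u\in Z.
\end{cases}
\end{equation}

The next notion is that of~\cite{OTV}, restricted to intervals and to positive finite values.

\begin{definition}
A stationary self-similar extremal process is a family $\eta=(\eta(t,t'),0\le t<t')$ of random variables with values in $(0,\infty)$ such that:
\begin{itemize}
\item[(E1)] $\eta(t,t'')=\max(\eta(t,t'),\eta(t',t''))$ almost surely, for $t<t'<t''$;
\item[(E2)] $(\eta(t+h,t'+h))$ has the same finite-dimensional distributions as $\eta$, for $h>0$;
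\item[(E3)] $(\eta(ct,ct'))$ has the same finite-dimensional distributions as $c\eta$, for $c>0$.
\end{itemize}
\end{definition}

Let $\psi_\eta(t)=P(\eta(0,t)\le1)$, so that $P(\eta(0,t)\le y)=\psi_\eta(t/y)$. The difference
\[
\psi_\eta(t)-\psi_\eta(t+h)=P(\eta(0,h)>1,\ \eta(h,h+t)\le1)
\]
is nonnegative and nonincreasing in $t$. Thus $\psi_\eta$ is convex, hence continuous, on $(0,\infty)$. It follows that $\eta(0,t)$ has a continuous distribution and, being monotone in $t$, is continuous in probability. For $\mathbf t=(t_1,\dots,t_d)$ with $0<t_1<\dots<t_d$, we denote the copula of $(\eta(0,t_1),\dots,\eta(0,t_d))$ by $C^\eta_{\mathbf t}$.

\begin{definition}\label{def:cox}
Let $(\Lambda(z),z>0)$ be a nondecreasing left-continuous process with values in $(0,\infty)$, such that $\Lambda(c\,\cdot)$ and $c\Lambda(\cdot)$ have the same law for all $c>0$. The Cox extremal process directed by $\Lambda$ is the family $\eta$ satisfying (E1) whose values on disjoint intervals are conditionally independent given $\Lambda$, with
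\[
P(\eta(t,t')\le y\mid\Lambda)=\exp\bigl(-(t'-t)\Lambda(1/y)\bigr).
\]
\end{definition}

Given $\Lambda$, this is a classical extremal process. It satisfies (E2) and (E3), and $\psi_\eta(t)=E[e^{-t\Lambda(1)}]$. The choice $\Lambda(z)=z$ gives the Fr\'echet extremal process.

Lastly, we recall Rokhlin's lemma.

\begin{proposition}\cite{Halmos}\label{prop:rokhlin}
Let $S$ be an invertible ergodic measure-preserving transformation of a non-atomic standard probability space. For all $h\in\mathbb{N}$ and $\varepsilon>0$ there is a measurable set $B$ such that $B,SB,\dots,S^{h-1}B$ are disjoint and their union has probability greater than $1-\varepsilon$.
\end{proposition}

\section{The maximum process of a stationary sequence}

Let $(X_n,n\in\mathbb{N})$ be stationary. The distribution function $G_n$ of $M_n$ is continuous, so $U_n=G_n(M_n)$ is uniform. For $n\le m$, let $C_{n,m}$ be the copula of $(M_n,M_m)$ and define
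\[
D_{n,m}(u)=u-C_{n,m}(u,u),\qquad \gamma_{n,m}(u)=G_m\bigl(G_n^{-1}(u)\bigr),
\]
with $\gamma_{n,m}(0)=0$ and $\gamma_{n,m}(1)=1$. The first function depends only on the copula, and the second only on the marginals. Since
\[
D_{n,m}(u)=P(U_n\le u<U_m)=P(U_m\le u<U_n),
\]
we have $D_{n,p}\le D_{n,m}+D_{m,p}$ for $n\le m\le p$. Also, $D_{n,m}$ is $1$-Lipschitz, because the diagonal of a copula is nondecreasing and $2$-Lipschitz.

We begin with two basic consequences of stationarity. The counting argument below is of the kind used for locations of suprema~\cite{SS,Shen}, and the convexity is familiar from the study of hitting times~\cite{KL}.

\begin{proposition}\label{prop:basic}
Let $(X_n,n\in\mathbb{N})$ be stationary and let $n\le m\le p$.
\begin{itemize}
\item[(i)] The function $\gamma_{n,m}$ is nondecreasing and $(m/n)$-Lipschitz. Moreover, $G_m=\gamma_{n,m}\circ G_n$ and $\gamma_{n,p}=\gamma_{m,p}\circ\gamma_{n,m}$.
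\item[(ii)] For each $x$, the sequence $(G_n(x))$ is nonincreasing and convex. For each $u\in[0,1]$,
\[
0\le D_{n,m}(u)\le u-\gamma_{n,m}(u)\le\frac{m-n}{n}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Extend the sequence to a stationary sequence indexed by $\mathbb{Z}$, and put
\[
L^-=\inf\{j\ge1:X_{-j}\ge X_0\},\qquad L^+=\inf\{j\ge1:X_j>X_0\},
\]
with $\inf\emptyset=\infty$. Decompose according to the first index $i$ with $X_i=M_n$, and shift $i$ to $0$. For every Borel set $B$ this gives
\begin{align*}
P(M_n\in B)&=\sum_{i=1}^nP(X_0\in B,\ L^-\ge i,\ L^+\ge n-i+1)\\
&=E\bigl[\mathbf 1_{\{X_0\in B\}}\min(n,L^-,L^+,L^-+L^+-n)_+\bigr].
\end{align*}
The last integrand, divided by $n$, is nonincreasing in $n$. Therefore
\[
0\le G_m(y)-G_m(x)\le\frac mn\bigl(G_n(y)-G_n(x)\bigr),\qquad -\infty\le x\le y\le\infty,
\]
which proves (i).

Set $M_0=-\infty$ and $G_0=1$. The differences $G_n(x)-G_{n+1}(x)=P(X_0>x,M_n\le x)$ are nonincreasing in $n\ge0$ and have sum at most $1$. This gives convexity and the bound $G_n(x)-G_{n+1}(x)\le1/n$, from which the last inequality in (ii) follows. The middle one holds because $M_m\le G_n^{-1}(u)$ implies $U_n\le u$ and $U_m\le u$.
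\end{proof}

From now on, a real time index $s\ge1$ stands for $\lfloor s\rfloor$.

\begin{remark}\label{rem:equi}
Replacing a time $n$ by $m\ge n$ changes the copula of a vector of maxima by at most $\|D_{n,m}\|_\infty\le(m-n)/n$. Likewise, by Proposition~\ref{prop:basic}, $\|\gamma_{n,m}-\gamma_{n',m'}\|_\infty\to0$ when $n'/n\to1$, $m'/m\to1$ and $m/n$ stays bounded. So it does not matter whether the limits below are taken along integer or real $s$. Moreover, if $\gamma_{s,rs}$ converges pointwise for all rational $r\ge1$, then it converges for all $r\ge1$, uniformly in $u$ and locally uniformly in $r$.
\end{remark}

The functions $\gamma_{n,m}$ cannot in general be recovered from the copulas of the maximum process.

\begin{example}\label{ex:finite}
Let $V_0,V_1,V_1',V_2$ be independent and uniform on $[0,1]$, $[1,3/2]$, $[3/2,2]$ and $[2,3]$, respectively. Repeat the pattern $(V_0,V_1,V_2,V_1',V_2)$ periodically, starting at an independent uniformly chosen position. The maximum process is $(V_0,V_1,V_2,V_2,\dots)$ with probability $1/5$ and $(V_2,V_2,\dots)$ with probability $2/5$. Otherwise it is $(V,V_2,V_2,\dots)$, where $V$ is uniform on $[1,2]$ and independent of $V_2$. Interchanging the laws of $V_1$ and $V_1'$ leaves the law of $(U_n,n\in\mathbb{N})$ unchanged. However, it changes $\gamma_{1,2}(2/5)=G_2(3/2)$ from $1/5$ to $0$.
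\end{example}

The following two inequalities are partial converses of $D_{n,m}(u)\le u-\gamma_{n,m}(u)$. We will use the first for distant times and the second for nearby times.

\begin{proposition}\label{prop:converse}
Let $(X_n,n\in\mathbb{N})$ be stationary, $n<m$ and $u\in(0,1)$. Then
\begin{align}
u-\gamma_{n,2n}(u)&\le 2D_{n,m}(u)+\frac nm,\label{eq:far}\\
u-\gamma_{n,m}(u)-D_{n,m}(u)&\le G_{m-n}\bigl(G_m^{-1}(u)\bigr)-G_{m-n}\bigl(G_n^{-1}(u)\bigr).\label{eq:near}
\end{align}
\end{proposition}

\begin{proof}
Let $x=G_n^{-1}(u)$ and $y=G_m^{-1}(u)$, so that $x\le y$. The left-hand side of~\eqref{eq:far} is $P(M_n\le x<M_{2n})$. We split this event according to the value of $M_{n+m}$. Shifting time by $n$,
\[
P(M_n\le x<M_{2n},\ M_{n+m}\le y)\le P(M_n>x,\ M_m\le y)=D_{n,m}(u).
\]
By Proposition~\ref{prop:basic}(ii),
\[
P(M_n\le x,\ M_{n+m}>y)\le P(M_n\le x,\ M_m>y)+P(M_m\le y<M_{n+m})\le D_{n,m}(u)+\frac nm.
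\]
Adding the two bounds gives~\eqref{eq:far}.

The left-hand side of~\eqref{eq:near} equals
\[
P(M_n\le x,\ M_m\le y)-P(M_m\le x)=P(M_n\le x<M_m\le y).
\]
On the last event $\max(X_{n+1},\dots,X_m)\in(x,y]$, and~\eqref{eq:near} follows by stationarity.
\end{proof}

\subsection{Asymptotic associativity}

Call $u\in[0,1]$ \emph{persistent} if $\lim_{s\to\infty}D_{s,rs}(u)=0$ for every $r>1$. Call it \emph{transient} if $\limsup_{s\to\infty}\gamma_{s,rs}(u)<u$ for some $r>1$. When there is no third possibility, the copulas determine the motion of the marginals to first order.

\begin{proposition}\label{prop:firstorder}
Let $(X_n,n\in\mathbb{N})$ be stationary, and suppose that every $u\in[0,1]$ is persistent or transient. Then
\begin{equation}\label{eq:firstorder}
\limsup_{s\to\infty}\int_0^1\bigl|u-\gamma_{s,rs}(u)-D_{s,rs}(u)\bigr|\,du=o(r-1)\qquad\text{as }r\downarrow1.
\end{equation}
\end{proposition}

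\begin{proof}
By Proposition~\ref{prop:basic}(ii), the absolute value can be dropped. Let $Z$ be the set of persistent points. It contains $0$ and $1$, and it is closed because the functions $D_{n,m}$ are $1$-Lipschitz. For $u\in Z$, inequality~\eqref{eq:far} with $m/n$ fixed and arbitrarily large shows that $\gamma_{n,2n}(u)\to u$. Composing these $2$-Lipschitz maps, we get $\gamma_{n,2^pn}(u)\to u$ for all $p$. Hence
\begin{equation}\label{eq:fixed}
\gamma_{s,rs}(u)\to u,\qquad u\in Z,\ r\ge1.
\end{equation}
In particular, for fixed $r$ the integral over $Z$ in~\eqref{eq:firstorder} tends to $0$.

Let $(a,b)$ be a component of $[0,1]\setminus Z$. Fix $a<a'<b'<b''<b$ and $0<\delta<b-a$. Put $\Gamma_R(u)=\limsup_s\gamma_{s,Rs}(u)$. By Proposition~\ref{prop:basic}, $\Gamma_R$ is continuous and nondecreasing in $u$, nonincreasing in $R$, and $\Gamma_{RR'}\le\Gamma_{R'}\circ\Gamma_R$. Thus $c=\lim_{R\to\infty}\Gamma_R(b-\delta)$ satisfies $c\le\Gamma_{R'}(c)$ for all $R'$. This means that $c$ is not transient, so $c\in Z$. Since $c<b$, we get $c\le a$. We can therefore fix $R>1$ with $\Gamma_R(b-\delta)<a'$.

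Let $0<r-1<\min(1/R,\,b''-b')$, and write
\[
n=\lfloor s\rfloor,\qquad k=\lfloor rs\rfloor-n,\qquad h=k/n,\qquad J=G_k\circ G_n^{-1}.
\]
For large $s$ we have $Rk\le n$ and $\gamma_{k,n}(b-\delta)<a'$. By~\eqref{eq:fixed}, also $\gamma_{k,n}(b)>b''$ for large $s$. Since $\gamma_{k,n}(J(u))=u$, it follows that
\[
b-\delta<J(u)<b,\qquad u\in[a',b''].
\]
For $u\in[a',b']$ and large $s$ we have $u+h\le b''$, and Proposition~\ref{prop:basic}(ii) gives $G_{n+k}^{-1}(u)\le G_n^{-1}(u+h)$. By~\eqref{eq:near}, the integral over $[a',b']$ in~\eqref{eq:firstorder} is then at most
\[
\int_{a'}^{b'}\bigl(J(u+h)-J(u)\bigr)\,du=\int_{b'}^{b'+h}J(u)\,du-\int_{a'}^{a'+h}J(u)\,du\le h\delta.
\]
As $h\to r-1$ and $\delta$ is arbitrary, the interval $[a',b']$ contributes $o(r-1)$.

Finitely many such intervals cover $[0,1]\setminus Z$ up to a set of arbitrarily small measure. On that set the integrand is at most $k/n$, which tends to $r-1$. This proves~\eqref{eq:firstorder}.
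\end{proof}

We can now prove the first main result. Condition (a) below holds, in particular, whenever $C_{s,rs}(u,u)$ converges for all $u$ and all $r$ in some interval $(1,r_0)$.

\begin{theorem}\label{thm:assoc}
Let $(X_n,n\in\mathbb{N})$ be a stationary sequence with continuous marginal distribution. The following conditions are equivalent.
\begin{itemize}
\item[(a)] $\limsup_{s,s'\to\infty}\|D_{s,rs}-D_{s',rs'}\|_1=o(r-1)$ as $r\downarrow1$.
\item[(b)] The limit $\gamma_r=\lim_{s\to\infty}\gamma_{s,rs}$ exists for every $r\ge1$.
\item[(c)] There is a bivariate copula $T$ such that
\[
\lim_{n+m\to\infty}\ \sup_{x\in\mathbb{R}}\bigl|G_{n+m}(x)-T\bigl(G_n(x),G_m(x)\bigr)\bigr|=0.
\]
\end{itemize}
If they hold, then $T$ is unique and associative, and its Kendall function satisfies
\begin{equation}\label{eq:K}
\lim_{r\downarrow1}\ \limsup_{s\to\infty}\int_0^1\left|\frac{u-C_{s,rs}(u,u)}{r-1}-\bigl(K_T(u)-u\bigr)\right|du=0.
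\end{equation}
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} We first check the hypothesis of Proposition~\ref{prop:firstorder}. Suppose that $u\in(0,1)$ is not transient, and let $0<h<u$. For each $r>1$ we have $\gamma_{s,rs}(u)\to u$ along some sequence $s\to\infty$. Along that sequence, by Proposition~\ref{prop:basic},
\[
D_{s,rs}(v)\le v-\gamma_{s,rs}(v)\le(r-1)(u-v)+o(1)
\]
uniformly in $v\le u$. Integrating and using (a), we obtain
\[
\limsup_{s\to\infty}\int_{u-h}^uD_{s,rs}(v)\,dv\le\frac{h^2}{2}(r-1)+o(r-1).
\]
Fix $R>1$ and take $r=R^{1/N}$. Use $D_{s,Rs}\le\sum_{i=0}^{N-1}D_{r^is,r^{i+1}s}$ and let $N\to\infty$ to get
\[
\limsup_{s\to\infty}\int_{u-h}^uD_{s,Rs}(v)\,dv\le\frac{h^2}{2}\log R.
\]
Since $D_{s,Rs}$ is $1$-Lipschitz, $\limsup_sD_{s,Rs}(u)\le h(1+\log R)/2$. Letting $h\to0$ shows that $u$ is persistent.

Proposition~\ref{prop:firstorder} and (a) now give
\begin{equation}\label{eq:cauchy}
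\limsup_{s,s'\to\infty}\|\gamma_{s,rs}-\gamma_{s',rs'}\|_1=o(r-1).
\end{equation}
To pass to arbitrary ratios, note that nondecreasing $L$-Lipschitz functions $f,\tilde f$ on $[0,1]$ satisfy
\begin{equation}\label{eq:stab}
|f(u)-\tilde f(\tilde u)|\le L\max(|u-\tilde u|,\delta)+\|f-\tilde f\|_1/\delta,\qquad 0<\delta<1.
\end{equation}
Indeed, take an interval $[p,q]\subseteq[0,1]$ of length $\max(|u-\tilde u|,\delta)$ containing $u$ and $\tilde u$. It contains a point $w$ with $|f(w)-\tilde f(w)|\le\|f-\tilde f\|_1/\delta$, and
\[
f(u)-\tilde f(\tilde u)\le f(q)-\tilde f(p)\le L(q-w)+|f(w)-\tilde f(w)|+L(w-p).
\]
The opposite difference is bounded in the same way.

Fix $R>1$ and $\delta\in(0,1)$. Choose $N$ so large that, for $r=R^{1/N}$, the left-hand side of~\eqref{eq:cauchy} is at most $\delta^2(r-1)$. Let $e_i=\limsup_{s,s'}\|\gamma_{s,r^is}-\gamma_{s',r^is'}\|_\infty$. Then $e_0=0$, and Proposition~\ref{prop:basic}(i) together with~\eqref{eq:stab} gives
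\[
e_{i+1}\le r\max(e_i,\delta)+\delta(r-1).
\]
By induction, $\max(e_i,\delta)\le\delta(2r^i-1)$. Thus $\limsup_{s,s'}\|\gamma_{s,Rs}-\gamma_{s',Rs'}\|_\infty\le2R\delta$. As $\delta$ is arbitrary, (b) follows.

\emph{(b) implies (c).} By Proposition~\ref{prop:basic} and Remark~\ref{rem:equi}, $\gamma_r(u)$ is jointly continuous, nondecreasing in $u$, and nonincreasing and convex in $r$. Moreover, $\gamma_1(u)=u$ and $\gamma_{rr'}=\gamma_r\circ\gamma_{r'}$. Let $Z$ be the closed set of points fixed by all the $\gamma_r$, and let $(a,b)$ be a component of $[0,1]\setminus Z$.

For $u\in(a,b)$, the limit of $\gamma_r(u)$ as $r\to\infty$ lies in $Z\cap[a,u]$, so it equals $a$. By convexity, $r\mapsto\gamma_r(u)$ is strictly decreasing as long as it exceeds $a$. If $a<u<u'<b$, then $u=\gamma_\rho(u')$ for some $\rho>1$. Hence $\gamma_r(u)=\gamma_{r\rho}(u')<\gamma_r(u')$ whenever $\gamma_r(u')>a$. So, with $u_0=(a+b)/2$, each equation $\gamma_r(u)=u_0$ has exactly one solution in $[0,1]$.

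Define $\Psi(t)=\gamma_t(u_0)$ for $t\ge1$. For $0<t<1$, let $\Psi(t)$ be the solution of $\gamma_{1/t}(u)=u_0$. The semigroup property gives
\begin{equation}\label{eq:flow}
\gamma_r(\Psi(t))=\Psi(rt),\qquad r\ge1,\ t>0.
\end{equation}
Therefore $\Psi$ is nonincreasing and convex on $(0,\infty)$, and $\Psi(\infty)=a$. The limit $\Psi(0+)$ lies in $Z\cap(a,b]$, so it equals $b$. Thus $\psi=(\Psi-a)/(b-a)$ is an inverse generator.

Let $T$ be the ordinal sum of the Archimedean copulas obtained in this way from all the components. It is associative and symmetric. By~\eqref{eq:add} and~\eqref{eq:flow},
\begin{equation}\label{eq:Tflow}
T(\gamma_r(u),\gamma_{r'}(u))=\gamma_{r+r'}(u),\qquad u\in[0,1],\ r,r'\ge1.
\end{equation}
Fix $R>1$ and let $m\to\infty$ with $n\le m$. Taking $u=G_n(x)$ and using Remark~\ref{rem:equi}, we see that the convergence in (c) holds uniformly over $m/R\le n\le m$. If $n<m/R$, put $n'=\lceil m/R\rceil$. By monotonicity and the case just treated, both $G_{n+m}$ and $T(G_n,G_m)$ lie between $G_{n'+m}-o(1)$ and $G_m$. Since $G_m-G_{n'+m}\le n'/m=1/R+o(1)$ and $R$ is arbitrary, (c) follows.

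\emph{(c) implies (b), and $T$ is unique.} Let $T_1(u)=u$ and $T_{p+1}(u)=T(u,T_p(u))$. By induction on $p$, (c) gives $\gamma_{n,pn}\to T_p$. For integers $p\ge q$, Proposition~\ref{prop:basic}(i) then gives $\gamma_{qn,pn}(T_q(u))\to T_p(u)$. As $T_q$ maps $[0,1]$ onto itself, $\gamma_{qn,pn}$ converges, and Remark~\ref{rem:equi} yields (b).

Applying (c) at the times $rs$ and $r's$, with $x=G_s^{-1}(u)$, shows that any copula as in (c) satisfies~\eqref{eq:Tflow}. This identity determines it on each square $[a,b]^2$ and gives $T(z,z)=z$ on $Z$. Uniqueness follows from Remark~\ref{rem:cubes}.

\emph{(b) implies~\eqref{eq:K} and (a).} The points of $Z$ are persistent by Proposition~\ref{prop:basic}(ii), and the other points are transient. So~\eqref{eq:firstorder} holds. The quotient $(u-\gamma_r(u))/(r-1)$ lies in $[0,1]$. By~\eqref{eq:flow} and~\eqref{eq:kendall}, it tends to $K_T(u)-u$ almost everywhere as $r\downarrow1$. Dominated convergence gives~\eqref{eq:K}, which implies (a).
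\end{proof}

We keep the notation $Z$, $(a,b)$, $\Psi$, $\psi$ of this proof. In particular $\psi(1)=1/2$. Each block of $T$ provides a normalization of the maxima, by a construction modeled on that of phantom distribution functions in~\cite{Jakubowski,DJL}.

\begin{corollary}\label{cor:g}
Assume the conditions of Theorem~\ref{thm:assoc}. For each block of $T$ there is a nondecreasing function $g:\mathbb{R}\to[0,\infty]$ such that
\begin{equation}\label{eq:g}
\lim_{n\to\infty}P\bigl(g(M_n)\le ny\bigr)=\Psi(1/y),\qquad 0<y<\infty.
\end{equation}
If $T$ is Archimedean, then the distribution function $F=\psi(1/g)$ satisfies
\[
\lim_{n\to\infty}\sup_{x\in\mathbb{R}}\bigl|G_n(x)-\psi\bigl(n\phi(F(x))\bigr)\bigr|=0.
\]
\end{corollary}

\begin{proof}
Let $g(x)$ be the number of $m\in\mathbb{N}$ such that $G_m(x)\ge\Psi(1)$. Then $g(x)\ge m$ if and only if $x\ge G_m^{-1}(\Psi(1))$. So the probability in~\eqref{eq:g} is
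\[
p_n=G_n\bigl(G_m^{-1}(\Psi(1))\bigr),\qquad m=\lfloor ny\rfloor+1.
\]
If $y<1$, then $p_n=\gamma_{m,n}(\Psi(1))\to\Psi(1/y)$. If $y\ge1$, then $\gamma_{n,m}(p_n)=\Psi(1)$. Every limit point $p$ of $(p_n)$ then solves $\gamma_y(p)=\Psi(1)$, so $p=\Psi(1/y)$.

If $T$ is Archimedean, the limit in~\eqref{eq:g} is a continuous distribution function, and the convergence is uniform in $y$. The last claim follows from $\phi(F)=1/g$ on $\{g>0\}$ and
\[
P(g(M_n)<g(x))\le G_n(x)\le P(g(M_n)\le g(x)).\qedhere
\]
\end{proof}

\begin{example}
For the Archimedean sequences of~\cite{BP}, one has $G_n=\psi(n\phi(G_1))$, and $T$ is the copula of $(X_1,X_2)$. For a sequence with a phantom distribution function, $\gamma_r(u)=u^r$ and $T(u,v)=uv$. The maxima of the long memory stable sequences in~\cite{OS} converge to a Fr\'echet extremal process run at time $t^\beta$, with $1/2<\beta<1$. There $\gamma_r(u)=u^{r^\beta}$, and $T$ is the Gumbel--Hougaard copula with parameter $1/\beta$.

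The conditions of Theorem~\ref{thm:assoc} can also fail. Take the equal mixture of two i.i.d.\ sequences with distribution functions $e^{-1/x}$ and $e^{-c(x)/x}$, where $c(x)=2+\sin\log\log x$ for large $x$. Let $u\in(0,1)$. Then $\gamma_{n,2n}(u)$ tends to $u^2$ along times with $c(n)\to1$. By Jensen's inequality, it tends to a larger value along times with $c(n)\to3$.
\end{example}

We turn to the question on bivariate limit laws raised in~\cite{BP}. Convergence of the copulas allows the same normalizing constants to be used at both times. Outside the comonotone case, it also forces the marginal limit to be a distortion of a generalized extreme value law, the form obtained in~\cite{HHN} under different hypotheses.

\begin{corollary}\label{cor:affine}
Let $(X_n,n\in\mathbb{N})$ be stationary with continuous marginal distribution. Suppose that $C_{s,rs}\to C_r$ for every $r>1$, and that $G_n(\alpha_nx+\beta_n)\to H(x)$, where $\alpha_n>0$ and $H$ is a continuous distribution function. Then
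\[
P\bigl(M_n\le\alpha_nx+\beta_n,\ M_{rn}\le\alpha_ny+\beta_n\bigr)\to C_r\bigl(H(x),\gamma_r(H(y))\bigr).
\]
Moreover, either $C_r(u,v)=\min(u,v)$ for all $r$, or $T$ is Archimedean and $H=\psi(-\log H^*)$ for a generalized extreme value distribution function $H^*$.
\end{corollary}

\begin{proof}
The first claim follows from Sklar's theorem, the identity $G_{rn}=\gamma_{n,rn}\circ G_n$ and Theorem~\ref{thm:assoc}.

By the convergence of types theorem~\cite[Theorem 1.2.3]{LLR}, $\gamma_r\circ H=H\circ A_r$ for a unique increasing affine map $A_r$, which depends continuously on $r$. Uniqueness gives $A_{rr'}=A_r\circ A_{r'}$. Put $A_r=A_{1/r}^{-1}$ for $r<1$. If all the $A_r$ are the identity, then so are the $\gamma_r$. In that case $C_r(u,u)=u$, and so $C_r=\min$.

Otherwise $(A_r)$ is a nontrivial continuous one-parameter group of affine maps. After a translation of the variable, either $A_r(x)=x-c\log r$ with $c\ne0$, or $A_r(x)=r^{-\xi}x$ with $\xi\ne0$. The inequality $H\circ A_r\le H$ for $r\ge1$ forces $c>0$ in the first case. In the second case it forces $H(0)=0$ if $\xi>0$, and $H(0)=1$ if $\xi<0$.

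Let $H(x_0)=1/2$. In every case the orbit $\{A_rx_0:r>0\}$ is an interval carrying all the mass of $H$, and on this interval $H(A_rx)\to0$ as $r\to\infty$. Hence $Z=\{0,1\}$, and $H(A_rx_0)=\psi(r)$ by the definition of $\Psi$. Finally, $H^*(A_rx_0)=e^{-r}$ defines a Gumbel, Fr\'echet or Weibull distribution function.
\end{proof}

\subsection{Limit copulas of stationary sequences}

Fix $d\ge2$, and let $(C_{\mathbf t})$ be a family of $d$-copulas indexed by $0<t_1<\dots<t_d$. We say that it is the \emph{limit family} of a sequence if, for every $\mathbf t$, the copula of $(M_{st_1},\dots,M_{st_d})$ converges to $C_{\mathbf t}$ as $s\to\infty$.

\begin{theorem}\label{thm:class}
A family $(C_{\mathbf t})$ is the limit family of a stationary sequence with continuous marginal distribution if and only if there are disjoint intervals $(a_j,b_j)$ and stationary self-similar extremal processes $\eta_j$, not depending on $\mathbf t$, such that each $C_{\mathbf t}$ is the ordinal sum of the copulas $C^{\eta_j}_{\mathbf t}$ over these intervals.

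For a given sequence with a limit family, one can take the intervals to be those of the copula $T$ in Theorem~\ref{thm:assoc}, with $\psi_{\eta_j}$ the inverse generators of its blocks.
\end{theorem}

\begin{proof}
\emph{Necessity.} The bivariate copulas converge, so Theorem~\ref{thm:assoc} applies. The points $z\in Z$ are persistent, so $C_{\mathbf t}(z,\dots,z)=z$. By Remark~\ref{rem:cubes}, it is enough to identify $C_{\mathbf t}$ on the cube associated with one interval $(a,b)$.

Let $g$ be as in Corollary~\ref{cor:g}. For $s>0$ define
\[
\zeta_s(t,t')=\frac1s\max\{g(X_i):st<i\le st'\}\in[0,\infty],
\]
with $\max\emptyset=0$. By~\eqref{eq:g} and stationarity,
\begin{equation}\label{eq:zeta}
P(\zeta_s(t,t')\le y)\to\Psi\bigl((t'-t)/y\bigr),\qquad 0<y<\infty.
\end{equation}
We do not know that all the joint laws of $\zeta_s$ converge, so we average over scales. Fix a free ultrafilter $\mathcal U$ on $\mathbb{N}$. For bounded measurable $q$ on $(0,\infty)$, put
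\[
\LIM_s q(s)=\lim_{N\to\mathcal U}\frac1N\int_0^Nq(e^\tau)\,d\tau.
\]
This functional is linear and positive, extends the limit at infinity, and is invariant under $s\mapsto cs$. Since $[0,\infty]$ is compact, the theorems of Riesz and Kolmogorov give a process $\zeta$ with values in $[0,\infty]$ such that
\begin{equation}\label{eq:LIM}
E[f(\zeta)]=\LIM_sE[f(\zeta_s)]
\end{equation}
for every continuous function $f$ of finitely many coordinates.

Property (E1) passes from $\zeta_s$ to $\zeta$, because it is a closed condition. Property (E3) follows from $\zeta_s(ct,ct')=c\,\zeta_{cs}(t,t')$ and the invariance of $\LIM$. For (E2), shift the indices in all the variables $\zeta_s(t+h,t'+h)$ back by $\lfloor sh\rfloor$, which preserves their joint law. The shifted block of indices and the block defining $\zeta_s(t,t')$ both lie in $(st,st'+1]$. By~\eqref{eq:g}, the normalized maxima over these three blocks have the same limit law. The third dominates the other two, so their distances in the compact space $[0,\infty]$ tend to $0$ in probability. This proves (E2).

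By~\eqref{eq:zeta}, the events $\{\zeta(t,t')=0\}$ and $\{\zeta(t,t')=\infty\}$ have probabilities $a$ and $1-b$ for every interval. They are monotone in the interval, and any two intervals lie in a third. So, up to null sets, these events do not depend on the interval. Let $\eta$ be $\zeta$ conditioned on the complement of their union. Its finite-dimensional laws are the normalized restrictions of those of $\zeta$ to products of $(0,\infty)$. Hence $\eta$ satisfies (E1)--(E3), and $\psi_\eta=\psi$.

Let $u_l=\Psi(t_l/y_l)\in(a,b)$ for $l=1,\dots,d$. The events $\{U_{st_l}\le u_l\}$ and $\{\zeta_s(0,t_l)\le y_l\}$ both say that $M_{st_l}$ lies in a lower half-line, so one contains the other. Both probabilities tend to $u_l$, so the probability of their symmetric difference tends to $0$. Since $\zeta(0,t_l)$ has no atom at $y_l$, we obtain from~\eqref{eq:LIM}
\begin{align*}
C_{\mathbf t}(\mathbf u)&=\lim_{s\to\infty}P\bigl(\zeta_s(0,t_l)\le y_l\text{ for all }l\bigr)=P\bigl(\zeta(0,t_l)\le y_l\text{ for all }l\bigr)\\
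&=a+(b-a)\,C^\eta_{\mathbf t}\left(\frac{u_1-a}{b-a},\dots,\frac{u_d-a}{b-a}\right).
\end{align*}
By continuity this holds on $[a,b]^d$, as required.

\emph{Sufficiency.} Let $Z$ be as in Definition~\ref{def:ordinal}. Take a uniform variable $V$, the processes $\eta_j$ and a Fr\'echet extremal process $\eta_*$, all independent. Put
\[
(W,\eta)=\begin{cases}
\bigl((a_j+b_j)/2,\ \eta_j\bigr) & \text{if } V\in(a_j,b_j),\\
(V,\ \eta_*) & \text{if } V\in Z,
\end{cases}
\]
and
\begin{equation}\label{eq:Y}
Y_i=\eta(i-1,i)^{1+W},\qquad i\in\mathbb{N}.
\end{equation}
This sequence is stationary and positive, with continuous marginal distribution. Its maximum process $M^Y_n=\eta(0,n)^{1+W}$ tends to infinity almost surely.

Apply (E3) conditionally on $V$, and then the increasing map $y\mapsto\log y/\log s-1$, for $s>1$. This shows that $(M^Y_{st_1},\dots,M^Y_{st_d})$ has the same copula as the variables
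\[
\xi_{s,l}=W+\frac{(1+W)\log\eta(0,\lfloor st_l\rfloor/s)}{\log s},\qquad l=1,\dots,d.
\]
Let primes denote an independent copy. As $s\to\infty$, we have in probability
\[
\mathbf 1_{\{\xi'_{s,l}\le\xi_{s,l}\}}\to\mathbf 1_{\{W'<W\}}+\mathbf 1_{\{W'=W,\ \eta'(0,t_l)\le\eta(0,t_l)\}}.
\]
Take conditional expectations given $(V,\eta)$. The left-hand side becomes the probability integral transform of $\xi_{s,l}$. The right-hand side becomes $V$ on $\{V\in Z\}$, and
\[
a_j+(b_j-a_j)\,\psi_{\eta_j}\bigl(t_l/\eta_j(0,t_l)\bigr)
\]
on $\{V\in(a_j,b_j)\}$. The joint distribution function of these limits is the required ordinal sum.
\end{proof}

\begin{example}\label{ex:two}
Let the sequence be i.i.d.\ uniform on $[0,1]$ with probability $1/2$, and i.i.d.\ uniform on $[1,2]$ otherwise. The copula of $(M_s,M_{rs})$ converges to the ordinal sum of two copies of the Marshall--Olkin copula $\min(v,uv^{1-1/r})$ over $(0,1/2)$ and $(1/2,1)$. For any stationary sequence with this limit family the point $1/2$ is persistent, so $T$ is not Archimedean by~\eqref{eq:fixed}. By Corollary~\ref{cor:affine}, the maxima of such a sequence have no continuous limit law under affine normalization, even after a strictly increasing transformation of the data.
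\end{example}

\subsection{Limit copulas of ergodic sequences}

The sequence in Example~\ref{ex:two} is not ergodic, and neither is~\eqref{eq:Y} in general. We now show that ergodicity imposes no restriction on the limit family. Rokhlin towers have long been used to build observables with prescribed limit laws, for sums in~\cite{BD,TW} and for hitting times in~\cite{KL}. Here each tower supplies the values in one band of levels. The boundaries between bands are random, so that at a given time scale the maximum is unlikely to meet one.

\begin{proposition}\label{prop:simulate}
Let $(Y_n,n\in\mathbb{N})$ be a positive stationary sequence with continuous marginal distribution, whose maximum process $M_n^Y$ tends to infinity almost surely. Let $S$ be as in Proposition~\ref{prop:rokhlin}. Then there is a measurable real function $f$ with continuous distribution such that the maximum process $M_n$ of $X_n=f\circ S^n$ has the following property. For every $R>1$, the uniform distance between the joint distribution functions of $(M_l,n\le l\le Rn)$ and $(M^Y_l,n\le l\le Rn)$ tends to $0$ as $n\to\infty$.
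\end{proposition}

\begin{proof}
Choose strictly increasing sequences of levels $x_k\ge k$ and integers $N_k$, in the order $x_1,N_1,x_2,N_2,\dots$, so that with $w_k=kN_{k+1}$,
\begin{equation}\label{eq:levels}
P(M^Y_{N_k}\le x_k)\le\frac1k,\qquad P(Y_1>x_{k+2})\le\frac{2^{-k}}{w_k}.
\end{equation}
The sets $I_m=\{m^2,\dots,m^2+2m\}$, $m\ge1$, partition $\mathbb{N}$. Put $L_m=w_{(m+2)^2}$.

We construct functions $f_m$ and $\kappa_m$ successively. Take a tower $B_m,SB_m,\dots,S^{h_m-1}B_m$ of probability greater than $1-1/m$, with a height $h_m>mL_m$ to be specified. On $B_m$, with its normalized measure, define a copy $(Y'_1,\dots,Y'_{h_m})$ of $(Y_1,\dots,Y_{h_m})$ and an independent variable $\kappa'$ uniform on $I_m$. For $\omega\in B_m$ and $1\le i\le h_m$, set
\[
f_m(S^{i-1}\omega)=Y'_i(\omega),\qquad \kappa_m(S^{i-1}\omega)=\kappa'(\omega).
\]
Outside the tower, set $f_m=0$ and $\kappa_m=m^2$.

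Let $\Omega_m$ be the tower without its top $L_m$ levels, so that $P(\Omega_m)\ge1-2/m$. On $\Omega_m$ we have $\kappa_m\circ S^i=\kappa_m$ for $1\le i\le L_m$. Conditionally on $\Omega_m$, the vector $(f_m\circ S^i,1\le i\le L_m)$ has the law of $(Y_1,\dots,Y_{L_m})$, and $\kappa_m$ is independent of it and uniform on $I_m$.

For $m\ge2$ we choose $h_m$ so large that
\begin{equation}\label{eq:indep}
\bigl|P(A\cap\{\kappa_m>k\})-P(A)P(\kappa_m>k)\bigr|\le\frac1m
\end{equation}
for all $k\in I_m$ and all events $A=\{f_{m-1}\circ S^i\le y_i,\ 1\le i\le L_{m-1}\}$, with $y_i\in(-\infty,\infty]$. To see that this is possible, note that the indicators of these events form a totally bounded subset of $L^1(P)$. The mean ergodic theorem therefore gives an integer $p$ such that, for all of them,
\[
E\left|\frac1p\sum_{i=0}^{p-1}\mathbf 1_A\circ S^i-P(A)\right|\le\frac1{2m}.
\]
The event $B=\{\kappa_m>k\}$ is a union of whole columns of the tower, so $P(B\,\triangle\,S^{-i}B)\le2i/h_m$. Averaging the identity $P(A\cap B)=P(S^{-i}A\cap S^{-i}B)$ over $0\le i<p$, we bound the left-hand side of~\eqref{eq:indep} by $1/(2m)+2p/h_m$. Thus $h_m\ge4mp$ is enough.

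Let $f_0$ be uniform on $(0,1)$, and define
\[
f=\max\Bigl(f_0,\ \sup_{m\ge1}f_m\mathbf 1_{\{x_{\kappa_m}<f_m\le x_{\kappa_{m+1}}\}}\Bigr).
\]
The bands $(x_{\kappa_m},x_{\kappa_{m+1}}]$ are disjoint, and $\kappa_m\ge m^2$. By~\eqref{eq:levels},
\begin{equation}\label{eq:tail}
P(f>x_{k+2})\le\sum_{m\ge1}P\bigl(Y_1>x_{\max(k+2,m^2)}\bigr)\le\frac{(k+3)2^{-k}}{w_k}.
\end{equation}
So $f$ is almost surely finite and equal to a positive value of one of $f_0,f_1,\dots$. Hence its distribution is continuous.

Given a large $n$, define $k$ and $m$ by $N_k\le n<N_{k+1}$ and $k\in I_m$. Then $Rn\le w_k\le L_{m-1}$. Write $M^{(j)}_l=\max_{1\le i\le l}f_j\circ S^i$. By~\eqref{eq:levels},~\eqref{eq:tail} and the properties of the towers, the following hold simultaneously with probability tending to $1$:
\begin{itemize}
\item the event $\Omega_{m-1}\cap\Omega_m\cap\Omega_{m+1}$ occurs, and neither $\kappa_m$ nor $\kappa_{m+1}$ equals $k+1$;
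\item $x_k<M^{(j)}_n\le M^{(j)}_{w_k}\le x_{k+2}$ for $j=m-1$ and $j=m$;
\item $M_{w_k}\le x_{k+2}$.
\end{itemize}
On this event, let $j=m$ if $\kappa_m\le k$, and $j=m-1$ if $\kappa_m>k$. At all times $1\le i\le w_k$, the interval $(x_k,x_{k+2}]$ lies in the $j$th band. Let $n\le l\le w_k$. The value $M_l^{(j)}$ belongs to this interval, so it is retained in the definition of $f$, and $M_l\ge M_l^{(j)}$. Then $M_l$ also belongs to this interval, so it is a value of $f_j$. Hence $M_l=M_l^{(j)}$.

For real numbers $y_l$, put $A_j=\{M_l^{(j)}\le y_l,\ n\le l\le Rn\}$. Uniformly in the $y_l$,
\begin{align*}
P(M_l\le y_l,\ n\le l\le Rn)&=P(A_m\cap\{\kappa_m\le k\})+P(A_{m-1}\cap\{\kappa_m>k\})+o(1)\\
&=P(M^Y_l\le y_l,\ n\le l\le Rn)+o(1).
\end{align*}
The last step uses the conditional independence on $\Omega_m$ for the first term and~\eqref{eq:indep} for the second.
\end{proof}

\begin{theorem}\label{thm:ergodic}
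Let $S$ be an invertible ergodic measure-preserving transformation of a non-atomic standard probability space. Every family described in Theorem~\ref{thm:class} is the limit family of $(f\circ S^n,n\in\mathbb{N})$ for some measurable real function $f$ with continuous distribution.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:simulate} to the sequence~\eqref{eq:Y}. If two $d$-variate distribution functions with continuous marginals are within $\varepsilon$ in the uniform distance, then so are their marginals. By Sklar's theorem and the Lipschitz property of copulas, their copulas are within $(d+1)\varepsilon$.
\end{proof}

For instance, the limit family of Example~\ref{ex:two} is attained over an irrational rotation. It is also attained over a Bernoulli shift, and thus by a sequence that is mixing in the sense of ergodic theory.

\subsection{Limit copulas of exchangeable sequences}

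For exchangeable sequences the blocks can be written down, and formula~\eqref{eq:BP} turns out to be extremal.

\begin{theorem}\label{thm:exch}
The limit families of exchangeable sequences with continuous marginal distribution are exactly the ordinal sums in Theorem~\ref{thm:class} in which every $\eta_j$ is a Cox extremal process.

If $\eta$ is the Cox extremal process directed by $\Lambda$, and $\phi$ is the inverse of $\psi(t)=E[e^{-t\Lambda(1)}]$, then for $r>1$ and $u,v\in(0,1)$,
\begin{align}
C^\eta_{(1,r)}(u,v)&=\min\Bigl\{v,\ E\exp\bigl(-\Lambda(\phi(u))-(r-1)\Lambda(\phi(v)/r)\bigr)\Bigr\}\label{eq:cox}\\
&\le\min\Bigl\{v,\ \psi\bigl(\phi(u)+(1-1/r)\phi(v)\bigr)\Bigr\}.\label{eq:archimax}
\end{align}
Equality holds when $\Lambda(z)=z\Lambda(1)$.
\end{theorem}

\begin{proof}
If all the $\eta_j$ are Cox extremal processes, the sequence~\eqref{eq:Y} is conditionally i.i.d., hence exchangeable.

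Conversely, let $(X_n,n\in\mathbb{N})$ be exchangeable and have a limit family. By de Finetti's theorem it is conditionally i.i.d.\ given a $\sigma$-field $\mathcal F$. Fix an interval $(a,b)$ and use the notation of the proof of Theorem~\ref{thm:class}. Define
\[
\Lambda_s(z)=-s\log P\bigl(g(X_1)\le s/z\mid\mathcal F\bigr)\in[0,\infty].
\]
This process is nondecreasing in $z$, and $\Lambda_s(cz)=c\Lambda_{s/c}(z)$. For $z_1\ge\dots\ge z_d>0$ and $t_0=0$,
\[
P\bigl(\zeta_s(0,t_l)\le1/z_l\text{ for all }l\bigr)=E\exp\left(-\sum_{l=1}^d\frac{\lfloor st_l\rfloor-\lfloor st_{l-1}\rfloor}{s}\Lambda_s(z_l)\right).
\]
Let $\tilde\Lambda$ be obtained from $\Lambda_s$ as in~\eqref{eq:LIM}. Then $\tilde\Lambda(z)\le\tilde\Lambda(z')$ almost surely for $z\le z'$, and $\tilde\Lambda(c\,\cdot)$ has the law of $c\tilde\Lambda(\cdot)$. Moreover,
\begin{equation}\label{eq:laplace}
P\bigl(\zeta(0,t_l)\le1/z_l\text{ for all }l\bigr)=E\exp\left(-\sum_{l=1}^d(t_l-t_{l-1})\tilde\Lambda(z_l)\right).
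\end{equation}
In particular $E[e^{-t\tilde\Lambda(z)}]=\Psi(tz)$. Letting $t\to\infty$ and $t\to0$, we find that $\{\tilde\Lambda(z)=0\}$ and $\{\tilde\Lambda(z)=\infty\}$ have probabilities $a$ and $1-b$. By monotonicity, these events do not depend on $z$, up to null sets.

Let $\Lambda$ be $\tilde\Lambda$ conditioned on the complement of their union. It is monotone and self-similar, hence continuous in probability, so it has a version as in Definition~\ref{def:cox}. Subtract $a$ from both sides of~\eqref{eq:laplace} and divide by $b-a$. The result says that $(\eta(0,t_1),\dots,\eta(0,t_d))$ has the same law as for the Cox extremal process directed by $\Lambda$. This proves the first statement.

For a Cox extremal process,
\[
P\bigl(\eta(0,1)\le1/z,\ \eta(0,r)\le1/z'\bigr)=E\exp\bigl(-\Lambda(\max(z,z'))-(r-1)\Lambda(z')\bigr).
\]
Taking $z=\phi(u)$ and $z'=\phi(v)/r$ gives~\eqref{eq:cox}. The variables $Q=\Lambda(z)/z$ and $Q'=\Lambda(z')/z'$ both have the law of $\Lambda(1)$. With $c=z+(r-1)z'$, convexity of the exponential gives
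\[
E\bigl[e^{-zQ-(r-1)z'Q'}\bigr]\le\frac zcE\bigl[e^{-cQ}\bigr]+\frac{(r-1)z'}{c}E\bigl[e^{-cQ'}\bigr]=\psi(c),
\]
with equality if and only if $Q=Q'$ almost surely. This proves~\eqref{eq:archimax} and the last claim.
\end{proof}

For Archimedean sequences, it is shown in~\cite{BP} that the copula decreases in the concordance order as the later time increases, and converges to the copula of $(X_1,X_2)$. For general exchangeable sequences, both the monotonicity and the convergence can fail within a single block of the limit family.

\begin{example}
Let $\Theta$ be uniform on $[0,1]$ and let $\Lambda(z)=\exp(\lceil\log z+\Theta\rceil-\Theta)$. Then $Q(z)=\Lambda(z)/z$ is a $1$-periodic function of $\log z+\Theta$, so $\Lambda$ is as in Definition~\ref{def:cox}. For $u\in(0,1)$ and $z=\phi(u)$,
\[
C^\eta_{(1,r)}(u,u)=E\exp\bigl(-zQ(z)-(1-1/r)\,zQ(z/r)\bigr).
\]
Along $r=e^p$ with $p\in\mathbb{N}$, this tends to $\psi(2z)$. Along $r=e^{p+1/2}$ it tends to a strictly smaller value, since $Q(z)\ne Q(ze^{-1/2})$ almost surely. So $C^\eta_{(1,r)}(u,u)$ has no limit as $r\to\infty$, and it is not monotone in $r$.
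\end{example}

\section{Conclusion and open problems}

For a stationary sequence with continuous marginal distribution, convergence of the copulas of the maximum process at proportional times forces the distribution functions of the maxima to compose, asymptotically, through an associative copula. Each block of this copula carries its own normalization and its own self-similar extremal process, and the limit copulas are the corresponding ordinal sums. Ergodicity does not reduce this class. Exchangeability reduces it to the ordinal sums of Cox blocks, each of which lies below the Archimax copula with the same generator.

We leave two questions open. The first is whether convergence of the copula of $(M_n,M_{rn})$ for just two ratios, say $r=2$ and $r=3$, already implies the conditions of Theorem~\ref{thm:assoc}; our proof uses ratios arbitrarily close to $1$. The second is whether convergence of the bivariate copulas for all ratios implies convergence of the copulas in every dimension.

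\end{document}
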